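# The last iterate of stochastic gradient descent on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnabel proved that stochastic gradient descent on a Riemannian manifold drives the gradient of a nonconvex cost to zero. We make this theorem quantitative for the current iterate, without convexity or a Łojasiewicz inequality. Suppose that the stochastic gradient is Lipschitz and that its covariance is nonsingular at the critical points. Then step sizes of order $t^{-a}$, with $1/2<a<2/3$, give $\mathbb E\|\nabla C(w_t)\|^2=O(t^{-(1-3a/2)})$. The exponent is optimal. No polynomial rate holds in general for $2/3\le a<1$, or when the condition on the covariance is dropped.

## 1 Introduction

An online algorithm is used through its current estimate. Bonnabel's theorem [4, Theorems 1 and 2] concerns this estimate. If the iterates $w_t$ of Riemannian stochastic gradient descent stay in a compact set, then the cost $C(w_t)$ converges and $\nabla C(w_t)\to0$ almost surely (a.s.). The theorem does not say how small the gradient is at a given time.

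Later work provides two kinds of rates. For a general smooth cost, one can bound the gradient at the best iterate, or at an iterate drawn at random from the past, both in Euclidean space [9] and on manifolds [7]. Rates for the last iterate assume more about the cost, such as convexity or a Łojasiewicz inequality [11, 13, 15]. Without such structure, recent results on the last iterate remain qualitative. H. Wu [16] adds mean square convergence to Bonnabel's conclusion, with no rate, and W. B. Wu [17] obtains rates for weighted averages together with a.s. stationarity. There is a reason for this. Drori and Shamir [6] showed that smoothness and an upper bound on the variance give no guarantee for a prescribed iterate.

We show that a lower bound on the variance removes this obstruction when the stochastic gradient is Lipschitz. To our knowledge, this gives the first polynomial rate for the last iterate of the algorithm on general smooth nonconvex costs, even in Euclidean space. Lower bounds on the noise are standard in results on the avoidance of saddle points [10, 12]. Here they ensure that the algorithm cannot reach a steep region at a predictable time.

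Two earlier ideas are behind the proof. The thermodynamic uncertainty relation [3, 5] says that a noisy system keeps accurate time only if it dissipates much energy. Coupling combined with a change of measure is a known route to Harnack inequalities [1, 2]. We use this method to compare the algorithm with a slightly faster copy of itself. Zaitsev's Gaussian approximation [18] lets us treat noise without a density, such as sampling from a finite data set.

Section 2 describes the algorithm and the assumptions. Section 3 proves the rate and its optimality. Section 4 gives three short applications. The Appendix states the standard estimates that we use.

## 2 Stochastic gradient on Riemannian manifolds

### 2.1 The standard setting

Let $\mathcal M$ be a smooth finite-dimensional Riemannian manifold, and let $C:\mathcal M\to\mathbb R$ be three times continuously differentiable. The inputs $z_0,z_1,\dots$ are independent and identically distributed. The stochastic gradient $H(z,w)\in T_w\mathcal M$ is measurable and satisfies $\mathbb E_zH(z,w)=\nabla C(w)$. From a fixed $w_0$, the algorithm is

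$$w_{t+1}=R_{w_t}\big(-\gamma_tH(z_t,w_t)\big),\tag{1}$$

where $R$ is the exponential map or a twice continuously differentiable retraction. We fix a compact set $K$ and suppose that $\|H(z,w)\|$ is bounded, uniformly in $z$, on a neighbourhood of $K$. Bonnabel's theorem applies when the trajectory stays in $K$ and

$$\sum\gamma_t=\infty,\qquad\sum\gamma_t^2<\infty.\tag{2}$$

We write $\xi(z,w)=\nabla C(w)-H(z,w)$ for the noise, $\Sigma(w)$ for its covariance, and $s_t=\sum_{i<t}\gamma_i$ for the elapsed time.

### 2.2 The obstacle to a rate: a motivating example

The following heuristic explains the exponent. Take a constant step $\gamma$. On the line, consider a ramp of slope $s^{-1/2}$ and length $s^{1/2}$, followed by a cliff of unit height and width. The total drop is bounded. Without noise, the iterate is on the cliff at elapsed time $s$, however large $s$ is.

Noise perturbs the position by about $\sqrt{s\gamma}$, and hence the arrival time by about $s\sqrt\gamma$. When this is large, the probability of being on the cliff at step $t=s/\gamma$ is about $1/(t\gamma^{3/2})$. We will show that this is the worst case.

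### 2.3 Assumptions

1. Near $K$, the stochastic gradient is Lipschitz in mean square. That is, in local coordinates, $\mathbb E_z|H(z,w)-H(z,w')|^2=O(|w-w'|^2)$.
2. The covariance $\Sigma(w)$ is positive definite on $T_w\mathcal M$ at every critical point $w\in K$.
3. The step sizes are positive and deterministic, with $\gamma_t\asymp t^{-a}$ and $|\gamma_{t+1}-\gamma_t|=O(\gamma_t/t)$.

Assumption 1 holds when $H$ is the gradient of a loss with uniformly bounded Hessian. Assumption 2 can be enforced by the user (Section 4.1). Neither restricts the cost or its critical set.

## 3 Convergence results

Subsection 3.1 derives the rate from a comparison between the laws of $w_T$ and $w_{T+r}$. Subsection 3.2 proves this comparison, and Subsection 3.3 gives the lower bound. The letter $L$ denotes a positive constant that may change from line to line.

### 3.1 Rate of convergence on compact sets

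**Theorem 1.** *Consider algorithm (1) under Assumptions 1–3, with $0<a<2/3$. Let $E_t$ be the event that $w_0,\dots,w_t\in K$. There is a constant $L$ such that, for all $t\ge2$,*

$$\mathbb E\big[\|\nabla C(w_t)\|^2\,\mathbf 1_{E_t}\big]\le L\Big(\frac1{t\,\gamma_t^{3/2}}+\sqrt{\gamma_t}\,\log^3t\Big).$$

*In particular, if the trajectory stays in $K$ and $1/2<a<2/3$, then*

$$\mathbb E\|\nabla C(w_t)\|^2=O\big(t^{-(1-3a/2)}\big).$$

*Proof.* We first reduce to a compact manifold. By doubling a smooth compact domain, identify a neighbourhood $U$ of $K$ isometrically with an open subset of a compact manifold without boundary. Embed this manifold isometrically in $\mathbb R^d$ by Nash's theorem, and let $\Pi_w$ be the orthogonal projection onto its tangent space at $w$. Extend $C$ using a cutoff equal to 1 near $K$.

Choose a smooth function $0\le\chi\le1$, supported in $U$, with $\{\chi=1\}=K$. Replace the noise by $\chi\xi+(1-\chi)\Pi_w\zeta$, where $\zeta$ is an extra independent input, uniform on the unit ball of $\mathbb R^d$. Use the exponential map for steps that start outside $K$ or would leave $U$. The trajectory up to time $t$ is unchanged on $E_t$, and the new covariance is positive definite outside $K$.

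We may therefore assume that $K=\mathcal M\subset\mathbb R^d$ is compact, that Assumptions 1–3 hold, and that

$$w_{t+1}=w_t-\gamma_t\nabla C(w_t)+\gamma_t\xi(z_t,w_t)+O(\gamma_t^2).\tag{3}$$

No other property of the retraction is used. Subtracting a constant, we also assume $C\le0$.

It is enough to prove the bound at large times $T$. Put

$$\gamma=\gamma_T,\qquad \ell=\log T,\qquad \eta=\sqrt{\gamma/\ell},\qquad k=\lceil1/\gamma\rceil,$$

$$n=\Big\lfloor\min\Big(\frac T{2k},\frac1{\gamma\ell^3}\Big)\Big\rfloor,\qquad W=\lfloor\eta nk\rfloor .$$

Both $n$ and $W$ tend to infinity with $T$, and $\gamma_t\asymp\gamma$ for $T/2\le t\le2T$. The main step is the following result.

**Proposition 1.** *Let $T$ be large. Let $\varphi,\psi:\mathcal M\to[0,1]$ be measurable, with $\varphi(x)\le\psi(x')$ whenever $|x-x'|\le\sqrt\gamma$. For all integers $0\le r\le W$ and all $0<\vartheta\le1$,*

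$$\mathbb E\varphi(w_T)\le e^{L/(\vartheta\ell)}\big(\mathbb E\psi(w_{T+r})\big)^{1/(1+\vartheta)}+T^{-3}.$$

*The constant $L$ does not depend on $T,r,\vartheta,\varphi,\psi$.*

We apply it twice. First take $\vartheta=1/\ell$. Let $\varphi$ and $\psi$ be $\|\nabla C\|^2$ and $2\|\nabla C\|^2+L\gamma$, divided by the same large constant. Then $\mathbb E\psi(w_{T+r})\ge1/T$ for large $T$. Since $u^{1/(1+\vartheta)}\le eu$ for $u\ge1/T$, we obtain

$$\mathbb E\|\nabla C(w_T)\|^2\le L\big(\mathbb E\|\nabla C(w_{T+r})\|^2+\gamma\big),\qquad0\le r\le W.$$

Taylor's formula and (3) give the usual descent inequality

$$\gamma_t\,\mathbb E\|\nabla C(w_t)\|^2\le\mathbb EC(w_t)-\mathbb EC(w_{t+1})+L\gamma_t^2 .$$

Averaging over $0\le r<W$ therefore yields

$$\mathbb E\|\nabla C(w_T)\|^2\le L\,\frac{\big(\mathbb EC(w_T)-\mathbb EC(w_{T+W})\big)^+}{W\gamma}+L\gamma.\tag{4}$$

Next take $\vartheta=\ell^{-1/2}$ and $r=W$. Let $\varphi$ and $\psi$ be $C-\min C$ and $C-\min C+L\sqrt\gamma$, again divided by a large constant. Since $u^{1/(1+\vartheta)}\le u+\vartheta$, Proposition 1 gives

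$$\mathbb EC(w_T)-\mathbb EC(w_{T+W})\le L\ell^{-1/2}.$$

Finally, $W\gamma\ge\frac12n\sqrt{\gamma/\ell}$. So (4) is at most $L/(n\sqrt\gamma)+L\gamma$. The theorem follows from $1/n\le L\big(1/(T\gamma)+\gamma\ell^3\big)$. ∎

### 3.2 Comparison of neighbouring times

We now prove Proposition 1. For $0\le\nu\le n$, set

$$t_\nu=T-(n-\nu)k,\qquad t'_\nu=t_\nu+\lfloor\nu r/n\rfloor .$$

These two subdivisions start at the same time and end at $T$ and $T+r$. All their points lie in $[T/2,2T]$. The block $[t'_\nu,t'_{\nu+1})$ starts at most $\eta T$ steps after $[t_\nu,t_{\nu+1})$, and it is longer by at most $2\eta k$ steps.

We begin with a single block $[i,j)$ of either subdivision, started at $w_i=x$. Extend $-\nabla C$ to a compactly supported, twice continuously differentiable vector field on $\mathbb R^d$, and let $\Phi$ be its flow. The flow preserves $\mathcal M$. Over bounded times, its first two derivatives are bounded, and $\|\nabla C\|$ changes by at most a bounded factor along a flow line in $\mathcal M$. The duration $s_j-s_i$ of the block is of order 1. Define

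$$\bar x_t=\Phi_{s_t-s_i}(x),\qquad y=\bar x_j,\qquad Y_t=D\Phi_{s_j-s_t}(\bar x_t)\,\xi(z_t,\bar x_t),\qquad S=\sum_{i\le t<j}\gamma_tY_t .$$

The $Y_t$ are independent, centred and bounded, and they all belong to $T_y\mathcal M$.

**Lemma 1.** *With probability at least $1-T^{-10}$,*

$$|w_j-y|\le L\sqrt{\gamma\ell},\qquad|w_j-y-S|\le L\gamma\ell,\tag{5}$$

$$\|\nabla C(x)\|^2+\gamma\ell^3\le L\big(C(x)-C(w_j)+\gamma\ell^3\big).\tag{6}$$

*Proof.* By (3), $\Phi_{-\gamma_t}(w_{t+1})=w_t+\gamma_t\xi(z_t,w_t)+O(\gamma^2)$. Apply $\Phi_{s_u-s_t}$ and sum over $i\le t<u$. For each $i\le u\le j$, this gives

$$w_u-\bar x_u=\sum_{i\le t<u}\gamma_tD\Phi_{s_u-s_t}(w_t)\,\xi(z_t,w_t)+O(\gamma).$$

The sum consists of $O(1/\gamma)$ martingale increments of size $O(\gamma)$. By (A1) of the Appendix and a union bound, $\max_u|w_u-\bar x_u|\le L\sqrt{\gamma\ell}$ outside an event of probability $T^{-11}$.

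For $u=j$, the difference between this sum and $S$ is again a sum of martingale increments of size $O(\gamma)$. By Assumption 1, their conditional variances add up to at most $L\gamma^2\sum_t|w_t-\bar x_t|^2$. This is at most $L\gamma^2\ell$ outside the preceding event. A second use of (A1) proves (5).

Along the flow, $C(x)-C(y)\ge\|\nabla C(x)\|^2/L$. By (5) and Taylor's formula,

$$C(w_j)\le C(y)+L\|\nabla C(x)\|\sqrt{\gamma\ell}+L\gamma\ell.$$

Hence $C(x)-C(w_j)\ge\|\nabla C(x)\|^2/L-L\gamma\ell$, which implies (6) for large $T$. ∎

Given a constant $\Lambda$, call an ordered pair $(x,x')$ of points of $\mathcal M$ *close* if

$$|x-x'|\le\Lambda\gamma\ell+\eta\,\|\nabla C(x')\|\,e^{-\Lambda C(x')}.$$

Once $T$ is large in terms of $\Lambda$, we have $\Lambda\gamma\ell\le\eta$, and close pairs satisfy $|x-x'|\le\sqrt\gamma$.

Run the block $[t_\nu,t_{\nu+1})$ from $x$ and the block $[t'_\nu,t'_{\nu+1})$ from $x'$. Denote their endpoints by $w$ and $w'$. Primes will always refer to the second block.

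**Lemma 2.** *One can choose $\Lambda$ so that the following holds for large $T$. For every $\nu<n$ and every close pair $(x,x')$, there is a probability density $\rho$ with respect to the law of the inputs of the second block, with two properties.*

*(a) For all $q\ge1$, $\ \mathbb E\rho^q\le\exp\big(Lq^2(\|\nabla C(x')\|^2+\gamma\ell^3)/\ell\big)$.*

*(b) The original law of $w$ and the law of $w'$ under $\rho$ have a coupling for which, with probability at least $1-T^{-4}$, the pair $(w,w')$ is close and (6) holds for $x'$ and $w'$.*

*Proof.* Until $\Lambda$ is chosen, all constants are independent of it. By Assumption 3, corresponding step sizes in the two blocks differ by $O(\gamma\eta)$. Thus corresponding elapsed times within the blocks differ by $O(\eta)$, and so do the total durations. Therefore

$$|y-y'|\le L\big(|x-x'|+\eta\|\nabla C(x')\|\big)\le L\sqrt\gamma.\tag{7}$$

Let $\Gamma$ and $\Gamma'$ be the covariances of $S$ and $S'$. The matrix $\Sigma$ is Lipschitz by Assumption 1. Hence corresponding terms $\gamma_t^2\operatorname{Cov}Y_t$ of the two blocks differ by $O(\gamma^{5/2})$. The additional terms of the second block contribute $O(\eta\gamma)$. So

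$$\|\Gamma-\Gamma'\|\le L\gamma^{3/2}.\tag{8}$$

By Assumption 2 and compactness, there is $c_1>0$ such that $\Sigma\succeq c_1I$ on the tangent space wherever $\|\nabla C\|\le c_1$. Fix $c_0>0$ so small that both flow lines stay in this region when $\|\nabla C(x')\|\le c_0$ and $T$ is large.

*Case 1: $\|\nabla C(x')\|\le c_0$.* The ranges of $\Gamma$ and $\Gamma'$ are $T_y\mathcal M$ and $T_{y'}\mathcal M$, and their nonzero eigenvalues are at least $\gamma/L$. Put $m=\Pi_{y'}(y-y')$. Since $y,y'\in\mathcal M$, (7) gives

$$|m|\le L\sqrt\gamma,\qquad|y-y'-m|\le L\gamma.$$

Let $\theta\in T_{y'}\mathcal M$ solve $\Gamma'\theta=m$, and define

$$\rho=\prod_t\big(1+\gamma_t\langle\theta,Y'_t\rangle\big),$$

the product being over the second block. The variables $\gamma_t\langle\theta,Y'_t\rangle$ are independent, centred and bounded by $L|m|\le1/2$. So $\rho$ is a probability density. The inequality $1+u\le e^u$ and Hoeffding's lemma give

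$$\mathbb E\rho^q\le\exp(Lq^2|m|^2/\gamma).\tag{9}$$

In particular $\mathbb E\rho^2\le L$. By Cauchy–Schwarz, the conclusions of Lemma 1 fail with probability at most $LT^{-5}$ under $\rho$.

Under $\rho$ the inputs remain independent. The sum $S'$ has mean $\Gamma'\theta=m$ and a covariance $\Gamma''=\Gamma'+O(\gamma|m|)$. Its range is $T_{y'}\mathcal M$, and its nonzero eigenvalues are still at least $\gamma/L$. By (8) and the second inequality in (A3),

$$\|\Gamma^{1/2}-\Gamma''^{1/2}\|\le L\gamma .$$

Let $Z$ be a standard Gaussian vector. Use (A2) to couple $S$ with $\Gamma^{1/2}Z$, and $S'-m$ with $\Gamma''^{1/2}Z$. Each coupling has error at most $L\gamma\ell$ outside an event of probability $T^{-10}$. Glue these couplings to the laws of $(w,S)$ and $(w',S')$. Then (5) shows that, outside an event of probability $LT^{-5}$, we have $|Z|\le\ell$ and

$$|w-w'|\le|y-y'-m|+L\gamma|Z|+L\gamma\ell\le L\gamma\ell .$$

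The pair $(w,w')$ is close as soon as $\Lambda$ exceeds the last constant.

*Case 2: $\|\nabla C(x')\|>c_0$.* Take $\rho=1$. By (8) and the first inequality in (A3), $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le L\gamma^{3/4}$. Couple the two blocks through a Gaussian vector as before. Using (7) and $C\le0$, we get, outside an event of probability $LT^{-10}$,

$$|w-w'|\le|y-y'|+L\gamma^{3/4}\ell\le L\eta\,e^{-\Lambda C(x')}.$$

Outside the same event, (5) gives $\|\nabla C(w')\|\ge1/L$, and (6) gives $C(x')-C(w')\ge1/L$. Thus

$$\eta\,\|\nabla C(w')\|\,e^{-\Lambda C(w')}\ge L^{-1}e^{\Lambda/L}\,\eta\,e^{-\Lambda C(x')}.$$

Again $(w,w')$ is close if $\Lambda$ is large.

Fix $\Lambda$ large enough for both cases. This proves (b). Constants may now depend on $\Lambda$. In Case 1, (7) and closeness give $|m|\le L(\gamma\ell+\eta\|\nabla C(x')\|)$, so (a) follows from (9). In Case 2, (a) is trivial. ∎

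The price of the change of measure in (a) is paid by the decrease of the cost in (6), and these decreases telescope.

*Proof of Proposition 1.* Put $p=1+\vartheta$ and $q=p/\vartheta\le2/\vartheta$, so that $1/p+1/q=1$. By Lemma 2(a), there is a number $\lambda=L/(\vartheta\ell)$ such that

$$(\mathbb E\rho^q)^{p/q}\le\exp\big(\lambda(C(x')-C(w')+\gamma\ell^3)\big)\tag{10}$$

on the event $G$ that (6) holds for $x'$ and $w'$.

Let $u_\nu(x)$ be the expectation of $\varphi(w_T)$ for the algorithm started from $x$ at time $t_\nu$. Let $v_\nu(x')$ be the expectation of $\psi(w_{T+r})$ for the algorithm started from $x'$ at time $t'_\nu$. Set

$$V_\nu(x')=v_\nu(x')\exp\Big(\lambda\big(C(x')-\min C+(n-\nu)\gamma\ell^3\big)\Big).$$

We claim that every close pair satisfies

$$u_\nu(x)\le V_\nu(x')^{1/p}+(n-\nu)T^{-4}.\tag{11}$$

For $\nu=n$, this follows from $\varphi(x)\le\psi(x')\le\psi(x')^{1/p}$. Suppose that (11) holds for $\nu+1$. Lemma 2(b), the bound $u_{\nu+1}\le1$, Hölder's inequality and (10) give

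$$\begin{aligned}
u_\nu(x)-(n-\nu)T^{-4}&\le\mathbb E\big[\rho\,V_{\nu+1}(w')^{1/p}\,\mathbf 1_G\big]\\
&\le\Big((\mathbb E\rho^q)^{p/q}\;\mathbb E\big[V_{\nu+1}(w')\mathbf 1_G\big]\Big)^{1/p}\\
&\le\Big(\mathbb E\big[V_{\nu+1}(w')\,e^{\lambda(C(x')-C(w')+\gamma\ell^3)}\big]\Big)^{1/p}=V_\nu(x')^{1/p}.
\end{aligned}$$

All expectations here are under the original law, and the last equality is the Markov property. This proves (11).

Take $\nu=0$ and $x=x'=w_{t_0}$. Since $C$ is bounded and $n\gamma\ell^3\le1$, we have $V_0\le e^{L/(\vartheta\ell)}v_0$. Taking expectations and using Jensen's inequality completes the proof. ∎

### 3.3 Optimality of the exponent

**Theorem 2.** *Let $1/2<a<1$, $\varepsilon>0$ and $b=\max(0,1-3a/2)$. There are a flat torus, a three times continuously differentiable cost $C$, an initial point and step sizes $\gamma_t=(t+t_*)^{-a}$ with the following property. Let $H(z,w)=\nabla C(w)-z$, where $z$ has any centred law supported in the unit ball. Then algorithm (1) with the exponential map satisfies*

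$$\limsup_{t\to\infty}\,t^{b+\varepsilon}\,\mathbb E\|\nabla C(w_t)\|^2=\infty,\tag{12}$$

$$\mathbb P\Big(\limsup_{t\to\infty}\,t^{\varepsilon}\|\nabla C(w_t)\|^2=\infty\Big)\ge\tfrac34.\tag{13}$$

When $z$ is uniform on the ball, Assumptions 1–3 hold. So (12) shows that the exponent $1-3a/2$ cannot be increased in Theorem 1, and that no positive exponent is valid for $2/3\le a<1$. By (13), no a.s. polynomial rate holds along the whole sequence. Taking $z=0$ in (13) shows that Assumption 2 cannot be omitted.

*Proof.* We wind an infinite ramp with infinitely many cliffs around a torus. Fix $0<\beta<1/100$ such that

$$64\beta<\varepsilon,\qquad50\beta<2a-1,\qquad b+44\beta<1-a.$$

*The ramp.* For $x\ge2$, define

$$\tau(x)=\int_1^xu^{20\beta}\sqrt{1+u^2\sin^2(\log u)}\,du,\qquad F(x)=\int_x^\infty\frac{du}{\tau'(u)} .$$

Along the gradient flow of $F$, the function $\tau$ increases at unit speed. The function $u\sin(\log u)$ has bounded first and second derivatives. Hence

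$$\tau\asymp x^{2+20\beta},\qquad\tau'\le L\tau^{1/2+10\beta},\qquad|\tau''|+|\tau'''|\le L\tau^{10\beta}.$$

Moreover, $|u\sin(\log u)|$ is comparable to the distance from $u$ to the set $\{e^{\pi j}:j\ge0\}$. It follows that $F=O(x^{-20\beta}\log x)$. The first three derivatives of $F$ are $O(x^{-20\beta})$. So $F$ and these derivatives are all $O(\tau^{-8\beta})$. On each interval $[e^{\pi j},e^{\pi j}+1]$, which we call a cliff, we have $\tau'\le L\tau^{10\beta}$.

*The cost.* Take an integer $N$ with $\beta(N-1)>1$. There are a unit vector $\omega\in\mathbb R^N$ and a constant $c>0$ such that

$$\operatorname{dist}(\kappa,\mathbb R\omega)\ge c|\kappa|^{-\beta}\qquad\text{for all }\kappa\in\mathbb Z^N\setminus\{0\}.\tag{14}$$

Indeed, the directions for which this distance is below $|\kappa|^{-\beta}$ have measure $O(|\kappa|^{-(1+\beta)(N-1)})$. This is summable over $\kappa$, so almost every $\omega$ will do.

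Write a point of $\mathbb R^N\times\mathbb R$ as $(x\omega+v,u)$ with $v\perp\omega$, and put $y=(v,\,u-\tau(x)^{-\beta})$. Consider the tube

$$\{x>x_*,\ |y|<\tau(x)^{-2\beta}\}.$$

For large $x_*$ it projects injectively to $\mathbb R^{N+1}/\mathbb Z^{N+1}$. To see this, note that $0<u<1$ in the tube. Two congruent points therefore have the same $u$, and so comparable values of $\tau$. They differ by some $\kappa\in\mathbb Z^N$ with $|\kappa|\le L\tau^{1/2}$ and $\operatorname{dist}(\kappa,\mathbb R\omega)\le L\tau^{-2\beta}$. By (14), $\kappa=0$.

Set $C=0$ outside the image of the tube, and inside it set

$$C=\chi_1(x)\,\chi_2(\tau^{2\beta}y)\,\big(F(x)+\tau^{-4\beta}|y|^2\big).$$

Here $\chi_1$ is smooth, vanishes for $x\le x_*+1$ and equals 1 for $x\ge x_*+2$. The smooth function $\chi_2$ has compact support in the open unit ball and equals 1 near the origin. The tube accumulates only on $\{u=0\}$. The derivatives of $C$ of order at most three are $O(\tau^{-2\beta})$, so they tend to zero there. Thus $C$ is three times continuously differentiable on the torus.

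*The trajectory stays in the tube.* Shift the index, so that $\gamma_t=t^{-a}$ for $t\ge t_*$, and let $s_t=\sum_{1\le i<t}i^{-a}$. Start from the point with $y=0$ and $\tau(x)=s_{t_*}$, and lift the trajectory to $\mathbb R^{N+1}$. Constants below do not depend on the large integer $t_*$ or on the law of $z$. Define

$$D_t=\tau(x_t)-s_t,\qquad\sigma=\inf\{t:\ |D_t|>s_t/2\ \text{ or }\ |y_t|>s_t^{-3\beta}\}.$$

Before time $\sigma$, both cutoffs equal 1 near the iterate. In the orthonormal coordinates $(x,v,u)$ we then have

$$\partial_xC=-\frac1{\tau'}+O\Big(\frac{\tau'}\tau|y|\Big),\qquad\nabla_{(v,u)}C=2\tau^{-4\beta}y.\tag{15}$$

The derivative of $\tau^{-\beta}$ is at most $\tau'/\tau$ in absolute value. So Taylor's formula gives, for $t<\sigma$,

$$y_{t+1}=\big(1-2\gamma_t\tau(x_t)^{-4\beta}\big)y_t+\gamma_t\zeta_t+O\big(\gamma_ts_t^{-1+20\beta}+\gamma_t^2\big),\tag{16}$$

$$D_{t+1}=D_t+\gamma_t\tau'(x_t)\tilde\zeta_t+O\big(\gamma_ts_t^{20\beta}(|y_t|+\gamma_t)\big),\tag{17}$$

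where $\zeta_t$ and $\tilde\zeta_t$ are bounded martingale differences.

Put $\alpha_t=\gamma_ts_t^{-4\beta}$ and $e_t=(\gamma_t+s_t^{-2})s_t^{48\beta}$. Let $\mathcal F_t$ be generated by the inputs before time $t$. By (16) and the convexity of the squared norm,

$$\mathbb E\big[|y_{t+1}|^2\mid\mathcal F_t\big]\le(1-\alpha_t)|y_t|^2+L\alpha_te_t\qquad\text{on }\{t<\sigma\}.\tag{18}$$

Since $t\alpha_t\to\infty$ and $e_{t+1}/e_t=1+O(1/t)$, induction gives $\mathbb E[|y_t|^2\mathbf 1_{t\le\sigma}]\le Le_t$. Insert this in (17) and apply Doob's inequality. As $s_t\asymp t^{1-a}$, we obtain

$$\mathbb E\max_{t\le T}|D_{t\wedge\sigma}|\le L\Big(\sum_{t\le T}\gamma_t^2s_t^{1+20\beta}\Big)^{1/2}+L\sum_{t\le T}\gamma_t\big(\sqrt{\gamma_t}+s_t^{-1}\big)s_t^{44\beta}\le LT^{b+44\beta}.\tag{19}$$

Apply Markov's inequality to (19) at the times $T=2^it_*$ and sum over $i$. Because $b+44\beta<1-a$, the probability of stopping on account of $D_t$ tends to zero as $t_*\to\infty$.

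By (18), the process

$$s_{t\wedge\sigma}^{6\beta}|y_{t\wedge\sigma}|^2+L\sum_{i\ge t}\gamma_i(\gamma_i+s_i^{-2})s_i^{50\beta}$$

is a nonnegative supermartingale. The series converges by the choice of $\beta$, so the initial value tends to zero as $t_*\to\infty$. By the maximal inequality, so does the probability of stopping on account of $y_t$. Fix $t_*$ such that $\mathbb P(\sigma=\infty)\ge3/4$.

*Crossing the cliffs.* Let $X=e^{\pi j}$ be large, and let $T$ be the first time with $s_T\ge3\tau(X)$. On $\{\sigma=\infty\}$ we have $x_t\to\infty$ and $|x_{t+1}-x_t|\le L\gamma_t$. Hence the step sizes at the times when $x_t\in[X,X+1]$ add up to at least $1/L$. These times satisfy $T/L\le t\le T$. At each of them, (15) gives

$$\|\nabla C(w_t)\|^2\ge T^{-20\beta}/L .$$

This proves (13).

By (19), with probability at least $1/2$ we have both $\sigma=\infty$ and $\max_{t\le T}|D_t|\le LT^{b+44\beta}$. All crossing times then lie in the deterministic set

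$$J=\{t:\ |s_t-\tau(X)|\le LT^{b+44\beta}\}.$$

Consequently

$$\sum_{t\in J}\gamma_t\,\mathbb E\|\nabla C(w_t)\|^2\ge T^{-20\beta}/L,\qquad\sum_{t\in J}\gamma_t\le LT^{b+44\beta}.$$

Some $t\in J$, necessarily of order $T$, therefore satisfies $\mathbb E\|\nabla C(w_t)\|^2\ge t^{-b-64\beta}/L$. Letting $j\to\infty$ proves (12). ∎

## 4 Examples

### 4.1 Smooth losses with injected noise

Let $\mathcal M\subset\mathbb R^d$ be compact. Let $H$ be the gradient of a loss whose first three derivatives are continuous and uniformly bounded. Add $\delta\,\Pi_w\zeta$ to $H$, where $\delta>0$ is fixed and $\zeta$ is an independent uniform point of the unit ball. The stochastic gradient remains unbiased, and Assumptions 1 and 2 hold. Theorem 1 then applies whatever the critical set is.

For $1/2<a<2/3$, the series $\sum_jj^{-2}2^{j(1-3a/2)}\|\nabla C(w_{2^j})\|^2$ has finite expectation. So there is an almost sure rate at dyadic times:

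$$\|\nabla C(w_{2^j})\|^2=o\big(j^2\,2^{-j(1-3a/2)}\big)\quad\text{a.s.}$$

### 4.2 Subspace tracking

Consider Oja's algorithm on the Grassmann manifold [4, Section 4.1], with bounded data that have a density. Represent a subspace by an orthonormal frame $X$. A tangent vector is a matrix $\Delta$ with $X^T\Delta=0$, and the component of $H$ along it is, up to sign, $z^T\Delta X^Tz$. For $\Delta\ne0$ this is a nonzero quadratic form in $z$, so its variance is positive. Assumptions 1 and 2 thus hold without injected noise.

On a given compact manifold, with given retraction and step sizes, the constant of Theorem 1 depends only on the bounds on $H$, on $C$ and its first three derivatives, on the Lipschitz constant in Assumption 1, and on the number $c_1$ in the proof of Lemma 2. In this example it therefore involves no eigenvalue gap.

### 4.3 Gain tuning

The gains $\gamma_t=\gamma_0/(1+c\sqrt t)$ are recommended for practical use in [4, Section 4.3]. They violate (2), so the theorems of [4] do not cover them. They satisfy Assumption 3 with $a=1/2$. Under Assumptions 1 and 2, for trajectories that stay in $K$, Theorem 1 gives

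$$\mathbb E\|\nabla C(w_t)\|^2=O(t^{-1/4}\log^3t).$$

By Theorem 2, no exponent $a\in(1/2,1)$ guarantees as much.

## 5 Conclusion

Under two conditions on the noise, the convergence $\nabla C(w_t)\to0$ in Bonnabel's theorem has a polynomial rate in mean square for every cost that the theorem allows. For $1/2<a<2/3$ the optimal exponent is $1-3a/2$. The standard exponent for a randomly selected iterate is $1-a$, so using the current iterate costs a factor $\gamma_t^{-1/2}$.

Three questions remain open. We do not know the optimal exponent for $a<1/2$. The dimension of the torus in Theorem 2 grows as $\varepsilon\to0$, so better rates may hold in a fixed low dimension. Finally, we have shown that Assumption 2 cannot be omitted, but we have not determined how far Assumption 1 can be weakened.

## Appendix: Standard estimates

**(A1) Freedman's inequality [8].** Let $M$ be a finite sum of real martingale increments bounded in absolute value by $B$, and let $V$ be the sum of their conditional variances. For all $x,v>0$,

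$$\mathbb P(|M|\ge x,\ V\le v)\le2\exp\Big(-\frac{x^2}{2(v+Bx)}\Big).$$

For vectors, we apply it to each coordinate.

**(A2) Gaussian coupling.** Let $S$ be a finite sum of independent centred vectors of $\mathbb R^d$, each of norm at most $B$. For every $x>0$, one can couple $S$ with a centred Gaussian vector $G$ of the same covariance so that

$$\mathbb P(|S-G|>x)\le c_d\exp\Big(-\frac{x}{c_dB}\Big),$$

where $c_d$ depends only on $d$. The covariance may be singular. This is Zaitsev's estimate [18, Theorem 1.1], put in coupling form by Strassen's theorem [14].

**(A3) Square roots.** Positive semidefinite matrices $P,Q$ satisfy $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ in operator norm. If all their nonzero eigenvalues are at least $\mu$, then also, in Frobenius norm,

$$\|P^{1/2}-Q^{1/2}\|_F\le\mu^{-1/2}\|P-Q\|_F .$$

The first inequality follows from the operator monotonicity of the square root. For the second, let $u,v$ be eigenvectors of $P,Q$ with eigenvalues $\lambda,\lambda'$. Then

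$$u^T(P-Q)v=(\sqrt\lambda+\sqrt{\lambda'})\,u^T(P^{1/2}-Q^{1/2})v,$$

and $u^T(P^{1/2}-Q^{1/2})v=0$ when $\lambda=\lambda'=0$. It remains to sum the squares over two orthonormal eigenbases.

## References

[1] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

[2] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[3] A. C. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.* 114, 2015.

[4] S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control* 58, 2013. arXiv:1111.5280.

[5] A. Dechant and S. Sasa. Fluctuation–response inequality out of equilibrium. *Proc. Natl. Acad. Sci. USA* 117, 2020.

[6] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

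[7] A. Durmus, P. Jiménez, É. Moulines, S. Said and H.-T. Wai. Convergence analysis of Riemannian stochastic approximation schemes. arXiv:2005.13284.

[8] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[9] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.

[10] Y.-P. Hsieh, M. R. Karimi, A. Krause and P. Mertikopoulos. Riemannian stochastic optimization methods avoid strict saddle points. *NeurIPS*, 2023.

[11] W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

[12] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[13] J. Qiu, B. Ma and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.

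[14] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[15] V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.

[16] H. Wu. Convergence of Riemannian stochastic gradient descents: varying batch sizes and nonstandard batch forming. arXiv:2604.06350.

[17] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499.

[18] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74, 1987.
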